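# Error Bounds for Nonconvex Tensor Regression: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Liu, Lian and Zhao (2026) bound the estimation error of stationary points in low tubal rank regression when the loss and the penalty may both be nonconvex. We derive their bounds from one matrix inequality. It is proved by rotating the estimator into a positive semidefinite matrix and applying the Cauchy–Schwarz inequality twice. No cone condition is needed, and the penalty enters only through the standard formula for its subgradients. The argument also gives existence, the prediction error bound, better constants and a weaker curvature condition. Two points in the printed theorem need correction, as we show by scalar examples.

**Key words:** Tensor regression, Low tubal rank, Nonconvex regularizer, Stationary point, Statistical rate

## 1 Introduction

A tensor coefficient of low tubal rank is often estimated by adding to the empirical risk a concave function of its singular values, such as SCAD or MCP. The resulting program is nonconvex, and an algorithm can usually promise only a stationary point. A useful error bound must therefore apply to stationary points.

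The main statistical result of Song et al. (2026, Theorem 5) is such a bound. Let the true tensor $\mathcal B^0$ have tubal rank $r$, let the risk have local curvature $\tau_1$, and let the penalty have slope $\ell$ at the origin and concavity at most $\mu$. For $3\mu<4\tau_1$, the theorem asserts that a stationary point $\widehat{\mathcal B}$ exists near $\mathcal B^0$, and that such points satisfy

$$
\|\widehat{\mathcal B}-\mathcal B^0\|_F\le\frac{6\ell\sqrt r}{4\tau_1-3\mu},\qquad
\|\widehat{\mathcal B}-\mathcal B^0\|_*\le\frac{24\,\ell r}{4\tau_1-3\mu}. \tag{1}
$$

Their rates for linear, generalized linear and robust regression all rest on (1).

The difficulty is that the estimator, the truth and their difference have different singular vectors. The usual argument compares the values of the concave penalty at all three and confines the error to a cone. We avoid this comparison by using the fact that a subgradient shares its singular vectors with the estimator. After one rotation, the two are commuting positive semidefinite matrices, and scalar bounds on the derivative of the penalty apply directly.

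### 1.1 Contributions

(i) We prove an elementary inequality for the penalty (Proposition 1). Adding it to the curvature assumption gives the estimation bounds. Existence and the prediction bound follow in a few lines.

(ii) The condition $3\mu<4\tau_1$ is relaxed to $\mu<2\tau_1$. When the curvature assumption has no tolerance term, the denominator in (1) improves to $4\tau_1-2\mu$ and the constant $24$ improves to $9$.

(iii) Read literally, the printed theorem is false in two respects (Section 3.2). A large tolerance must appear in the bound. Also, to control *every* stationary point of a *nonconvex* loss, curvature of function values is not enough, and we use the usual gradient form of the assumption. For convex losses, for minimizers and for existence, the original form suffices.

### 1.2 Related works

*1) Sparse vectors.* The form of (1), including its constants, is due to Loh and Wainwright (2015). We keep their first step, which tests stationarity against the error. Feng and Zhang (2019) also analyze concave penalties through the first-order conditions. Obtaining existence by minimizing over a ball is a standard device, used for example by Loh (2017).

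*2) Matrices and tensors.* Yao et al. (2022) treat a nonconvex overlapped nuclear norm. The closest earlier theorem is that of Xia et al. (2024), who obtain the Frobenius bound in (1) for a transformed t-SVD, under a gradient curvature condition and a side constraint. Li and Wu (2024a,b) treat matrices under the stronger condition $\mu<\tau_1$. Their route combines Rotfel'd's subadditivity inequality, curvature inequalities for the concave part of the penalty, a rank-$2r$ splitting of the error, a comparison lemma from the vector case, and a cone condition. None of these steps occurs below. Song et al. also pass through a cone condition, according to their Remark 4. We have not seen the appendices of Song et al. or Xia et al., and we use none of their lemmas.

*3) Nuclear norm.* Partitioning the error into blocks adapted to the truth goes back to Recht et al. (2010). Our inequality (B.2) is the convex case of Proposition 1. It can also be deduced from Mirsky's inequality, a common tool for the matrix LASSO (see, e.g., Zhang, 2026), but we prove it directly. What we believe to be new is the rotation together with (B.3), which reduces the nonconvex penalty to this case.

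### 1.3 Organization and notation

Section 2 gives the setting, Section 3 the results and examples, and Section 4 a short discussion. Appendix A recalls standard facts, and Appendix B contains the proofs.

Calligraphic letters denote tensors in $\mathbb R^{d\times d\times d_3}$. The entrywise inner product is $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|_F$. Let $\sigma_{ij}(\mathcal A)$ be the $i$-th singular value of the $j$-th frontal slice of $\mathcal A$ after the unnormalized discrete Fourier transform along the third mode. The tubal nuclear norm and the spectral norm are

$$
\|\mathcal A\|_*=\frac1{d_3}\sum_{i,j}\sigma_{ij}(\mathcal A),\qquad \|\mathcal A\|=\max_{i,j}\sigma_{ij}(\mathcal A).
$$

The tubal rank is the largest rank of a transformed slice. Matrices are the case $d_3=1$, and $\preceq$ is the positive semidefinite order.

## 2 Model and assumptions

### 2.1 Model

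Let $L_n$ be a differentiable empirical risk with gradient $L_n'$. The objective is

$$
F(\mathcal B)=L_n(\mathcal B)+\rho_\lambda(\mathcal B),\qquad
\rho_\lambda(\mathcal B)=\frac1{d_3}\sum_{i,j}\rho_\lambda\big(\sigma_{ij}(\mathcal B)\big).
$$

A tensor $\widehat{\mathcal B}$ is *stationary* if $-L_n'(\widehat{\mathcal B})\in\partial\rho_\lambda(\widehat{\mathcal B})$. The subdifferential is recalled in Appendix A. Every local minimizer of $F$ is stationary.

In applications, $\mathcal B^0$ minimizes the population risk. Our arguments are deterministic and do not use this.

### 2.2 Assumption on nonconvex regularizer

**Assumption 1.** The function $\rho_\lambda:\mathbb R\to\mathbb R$ has the following properties.

(i) It is even, and $\rho_\lambda(0)=0$.

(ii) It is nondecreasing on $[0,\infty)$.

(iii) The ratio $\rho_\lambda(t)/t$ is nonincreasing on $(0,\infty)$.

(iv) It is differentiable away from $0$, and $\ell:=\lim_{t\downarrow0}\rho_\lambda'(t)\in(0,\infty)$.

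(v) The function $\rho_\lambda(t)+\mu t^2/2$ is convex, where $\mu\ge0$.

These properties give

$$
\max\{0,\ \ell-\mu t\}\le\rho_\lambda'(t)\le\ell\qquad(t>0). \tag{2}
$$

The lower bounds follow from (ii) and (v), and (iii) gives $\rho_\lambda'(t)\le\rho_\lambda(t)/t\le\ell$.

### 2.3 Assumptions on empirical risk

Fix $\beta>0$, $\tau_1>0$ and a tolerance $\tau_2\ge0$. Write $\mathcal D=\mathcal B-\mathcal B^0$ and $\mathscr B=\{\mathcal B:\|\mathcal D\|_F\le\beta\}$. Local restricted strong convexity has two forms. Song et al. use the first, and the second is a local version of the condition of Loh and Wainwright.

**Assumption 2 (value form).** For all $\mathcal B\in\mathscr B$,

$$
L_n(\mathcal B)-L_n(\mathcal B^0)-\langle L_n'(\mathcal B^0),\mathcal D\rangle\ge\tau_1\|\mathcal D\|_F^2-\tau_2 .
$$

**Assumption 2′ (gradient form).** For all $\mathcal B\in\mathscr B$,

$$
\langle L_n'(\mathcal B)-L_n'(\mathcal B^0),\mathcal D\rangle\ge\tau_1\|\mathcal D\|_F^2-\tau_2 .
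$$

**Remark 1.** If $L_n$ is convex, Assumption 2 implies Assumption 2′, because $\langle L_n'(\mathcal B),\mathcal D\rangle\ge L_n(\mathcal B)-L_n(\mathcal B^0)$. For a smooth nonconvex risk, both follow by integration if the second derivative of $t\mapsto L_n(\mathcal B^0+t\mathcal D)$ is at least $2\tau_1\|\mathcal D\|_F^2-\tau_2$ on $[0,1]$.

## 3 General statistical properties and two examples

### 3.1 General results

The last assumption concerns the rank and the tuning parameter.

**Assumption 3.** The tubal rank of $\mathcal B^0$ is $r$, and $\|L_n'(\mathcal B^0)\|\le\ell/4$.

**Remark 2.** In the notation of Song et al., $\ell=\lambda C_{\rho_\lambda'}$. Their Assumption 1(iv) omits the factor $\lambda$, and their Assumption 4 omits the superscript on $\mathcal B^0$. We restore both, in agreement with Loh and Wainwright (2015).

The following inequality is all that we need about the penalty.

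**Proposition 1.** *Let Assumption 1 hold, and let $\mathcal B^0$ have tubal rank $r$. For any tensor $\mathcal B$, put $\mathcal D=\mathcal B-\mathcal B^0$, and let*

$$
\Gamma=\langle\mathcal Z,\mathcal D\rangle\ \text{ with }\ \mathcal Z\in\partial\rho_\lambda(\mathcal B),\qquad\text{or}\qquad\Gamma=\rho_\lambda(\mathcal B)-\rho_\lambda(\mathcal B^0).
$$

*Then for every $\theta\in[0,1]$, with $c_\theta=2\theta+\max\{\theta,1-\theta\}$,*

$$
\theta\ell\|\mathcal D\|_*-\Gamma\le c_\theta\,\ell\sqrt r\,\|\mathcal D\|_F+\theta\mu\|\mathcal D\|_F^2 . \tag{3}
$$

The main theorem allows an arbitrary tolerance.

**Theorem 1.** *Let Assumptions 1 and 3 hold, and suppose that $\kappa:=4\tau_1-2\mu>0$. Let $\widehat{\mathcal B}\in\mathscr B$, and suppose that one of the following holds:*

*(a) $\widehat{\mathcal B}$ is stationary and Assumption 2′ holds (for convex $L_n$, Assumption 2 suffices);*

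*(b) $F(\widehat{\mathcal B})\le F(\mathcal B^0)$ and Assumption 2 holds.*

*Then*

$$
\|\widehat{\mathcal B}-\mathcal B^0\|_F\le R:=\max\left\{\frac{6\ell\sqrt r}{\kappa},\ \sqrt{\frac{24\tau_2}{\kappa}}\right\},\qquad
\|\widehat{\mathcal B}-\mathcal B^0\|_*\le\frac{9\ell r}{\kappa}+\frac{4\tau_2}{\ell}. \tag{4}
$$

*Moreover, if Assumption 2 holds and $R<\beta$, then $F$ has a stationary point in $\mathscr B$ that satisfies (4).*

For $\tau_2=0$, this already implies (1). The same constants also hold with positive tolerances of the two usual kinds.

**Corollary 1.** *Let Assumptions 1 and 3 hold, and suppose that $\kappa':=4\tau_1-3\mu>0$. Suppose that $\tau_2\le 3\ell^2r/(2\kappa')$, or that $\tau_2$ is replaced by $\frac\ell4\|\mathcal D\|_*$ in Assumptions 2 and 2′.*

*(i) In either case (a) or (b) of Theorem 1, $\widehat{\mathcal B}$ satisfies (1).*

*(ii) If Assumption 2 holds and $6\ell\sqrt r/\kappa'<\beta$, a stationary point in $\mathscr B$ satisfying (1) exists.*

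*(iii) Every stationary point satisfying (1) has prediction error*

$$
\big\langle L_n'(\widehat{\mathcal B})-L_n'(\mathcal B^0),\ \widehat{\mathcal B}-\mathcal B^0\big\rangle\le\ell^2r\left(\frac{15}{2\kappa'}+\frac{9\mu}{\kappa'^2}\right).
$$

**Remark 3.** The sample size enters only through the radius condition in (ii). With the usual tuning $\ell\le c\sqrt{dd_3/n}$, that condition holds once $n>(6c/\kappa')^2\,rdd_3/\beta^2$. This is the requirement $n\ge Crdd_3/\beta^2$ of Song et al. Part (iii) sharpens the bound in their Theorem 6, whose constants are $9$ and $27$.

### 3.2 Why the printed statement needs correction

Theorem 5 of Song et al. claims (1) for every stationary point in $\mathscr B$ under Assumption 2, with $\tau_2=C\ell$ for a constant $C\ge0$.

Take $d=d_3=r=1$, $\mathcal B^0=2$, $\beta=\tau_1=\mu=1$ and $\rho_\lambda(t)=\lambda|t|$. With $x=\mathcal B-2$, the first bound in (1) reads $|x|\le6\lambda$. Both risks below are nonrandom and uniquely minimized at $x=0$. Hence Assumption 3 holds for every $\lambda>0$, and one may take $\lambda=n^{-1/2}$ with $n$ large.

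**Example 1 (the value form does not control all stationary points).** Let $L_n=x^2+\sin^2(\pi x)$ and $\lambda\le1/8$. Assumption 2 holds with $\tau_2=0$. The derivative $F'=2x+\pi\sin(2\pi x)+\lambda$ is negative at $x=3/4$ and positive at $x=1$. So $\mathscr B$ contains a stationary point with $x>3/4\ge6\lambda$.

**Example 2 (a large tolerance must enter the bound).** Let $L_n=x^4/(4\tau_2)$, where $0<\lambda\tau_2<1$. Assumption 2 holds because $(x^2-2\tau_2)^2\ge0$. The objective is strictly convex, and its only stationary point is $x=-(\lambda\tau_2)^{1/3}$. This violates (1) whenever $\tau_2>216\lambda^2$. In particular, (1) fails for $\tau_2=C\lambda$ with any fixed $C>0$ and small $\lambda$. The order $\ell^2$ of the constant tolerance in Corollary 1 therefore cannot be enlarged.

## 4 Discussion

Once the form of the subgradients is known, the error bound depends on the penalty only through the scalar inequalities (2). It depends on stationarity only through $\langle L_n'(\widehat{\mathcal B})+\mathcal Z,\widehat{\mathcal B}-\mathcal B^0\rangle\le0$ for some subgradient $\mathcal Z$. Case (a) therefore also covers stationary points under a convex side constraint that $\mathcal B^0$ satisfies. Rectangular slices are handled by padding the matrices in Appendix A with zeros.

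We have not revisited the algorithmic results of Song et al., or their probabilistic verification of the assumptions for particular losses. For nonconvex losses, Example 1 shows that a claim about all stationary points needs more than the value form.

## Appendix A Standard facts

**From tensors to matrices.** Let $\overline{\mathcal A}$ be the real block circulant matrix of order $N=dd_3$ whose first block column lists the frontal slices of $\mathcal A$. It is unitarily similar to the block diagonal matrix of the transformed slices (Kilmer and Martin, 2011; Lu et al., 2020). Its singular values are therefore the $\sigma_{ij}(\mathcal A)$, and

$$
\langle\overline{\mathcal A},\overline{\mathcal B}\rangle=d_3\langle\mathcal A,\mathcal B\rangle,\qquad
\|\overline{\mathcal A}\|_*=d_3\|\mathcal A\|_*,\qquad
\|\overline{\mathcal A}\|=\|\mathcal A\|,\qquad
\operatorname{rank}\overline{\mathcal B^0}\le rd_3. \tag{A.1}
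$$

In particular, $|\langle\mathcal A,\mathcal B\rangle|\le\|\mathcal A\|\,\|\mathcal B\|_*$.

**Subgradients** (Lewis, 1995). *Let $f:\mathbb R\to\mathbb R$ be even and convex. Then $\Phi(X)=\sum_if(\sigma_i(X))$ is convex on $\mathbb R^{N\times N}$. Every subgradient of $\Phi$ at $X$ has the form $U\operatorname{diag}(y)V^{\mathsf T}$, where $X=U\operatorname{diag}(\sigma)V^{\mathsf T}$ is a singular value decomposition and $y_i\in\partial f(\sigma_i)$.*

Take $f(t)=\rho_\lambda(t)+\mu t^2/2$. Then

$$
g(\mathcal B):=\rho_\lambda(\mathcal B)+\tfrac\mu2\|\mathcal B\|_F^2=\Phi(\overline{\mathcal B})/d_3
$$

is convex. So the regular, limiting and Clarke subdifferentials of $\rho_\lambda$ all equal $\partial g(\mathcal B)-\mu\mathcal B$.

For a finite convex function $\Phi$ and a linear map $T$, one has $\partial(\Phi\circ T)(x)=T^*\partial\Phi(Tx)$ (Rockafellar, 1970, Theorem 23.9). Hence each $\mathcal Z\in\partial\rho_\lambda(\mathcal B)$ is represented by a matrix $Z$ such that

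$$
\overline{\mathcal B}=U\operatorname{diag}(\sigma)V^{\mathsf T},\qquad Z=U\operatorname{diag}(w)V^{\mathsf T},\qquad
\langle Z,\overline{\mathcal A}\rangle=d_3\langle\mathcal Z,\mathcal A\rangle\ \text{ for all }\mathcal A. \tag{A.2}
$$

Here $w_i=\rho_\lambda'(\sigma_i)$ if $\sigma_i>0$, and $|w_i|\le\ell$ if $\sigma_i=0$. In the second case we may change the sign of the $i$-th column of $U$ to make $w_i\ge0$. By (2),

$$
0\le w_i\le\ell,\qquad \sigma_i(\ell-w_i)\le\mu\sigma_i^2\qquad\text{for all } i. \tag{A.3}
$$

## Appendix B Proofs

### B.1 Proof of Proposition 1

First let $\Gamma=\langle\mathcal Z,\mathcal D\rangle$. Put $X=\overline{\mathcal B}$, $D=\overline{\mathcal D}$ and $k=rd_3$, and take $Z$ from (A.2). By (A.1), inequality (3) multiplied by $d_3$ is

$$
\theta\ell\|D\|_*-\langle Z,D\rangle\le c_\theta\,\ell\sqrt k\,\|D\|_F+\theta\mu\|D\|_F^2. \tag{B.1}
$$

*Rotation.* Multiplying $X$, $Z$ and $D$ on the right by $VU^{\mathsf T}$ does not change (B.1). So we may assume that $V=U$. Then $X$ and $Z$ are positive semidefinite, with common eigenvectors and eigenvalues $\sigma_i$ and $w_i$.

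Since $\operatorname{rank}(X-D)\le k$, we may also conjugate by an orthogonal matrix so that $X-D$ vanishes below its first $k$ rows. With $P=\operatorname{diag}(I_k,0)$ and $Q=I-P$, this says that $QD=QX$.

*The convex part.* Choose an orthogonal matrix $O$ with $\langle O,D\rangle=\|D\|_*$, and partition all matrices after row and column $k$. Since $D_{22}=X_{22}\succeq0$ and $\|O_{22}\|\le1$, we have $\langle O_{22}-I,D_{22}\rangle\le0$. The rows and columns of $O$ are unit vectors, so the other three blocks of $O-I$ have total squared norm

$$
\|O_{11}-I_k\|_F^2+2\big(k-\|O_{11}\|_F^2\big)=4k-\|O_{11}+I_k\|_F^2\le4k.
$$

The Cauchy–Schwarz inequality gives

$$
\|D\|_*-\operatorname{tr}D=\langle O-I,D\rangle\le2\sqrt k\,\|D\|_F. \tag{B.2}
$$

*The nonconvex part.* Let $H=\theta\ell I-Z$. Its eigenvalues satisfy $\theta\ell-w_i\le\theta(\ell-w_i)$. So (A.3) gives $XH\preceq\theta\mu X^2$ and $\|H\|\le\max\{\theta,1-\theta\}\,\ell$. Using $D=PD+QX$, then $\|PH\|_F\le\sqrt k\,\|H\|$ and $\operatorname{tr}(QX^2)=\|QX\|_F^2\le\|D\|_F^2$, we obtain

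$$
\begin{aligned}
\theta\ell\operatorname{tr}D-\langle Z,D\rangle
&=\langle PH,D\rangle+\operatorname{tr}(QXH)\\
&\le\max\{\theta,1-\theta\}\,\ell\sqrt k\,\|D\|_F+\theta\mu\|D\|_F^2.
\end{aligned} \tag{B.3}
$$

Adding $\theta\ell$ times (B.2) to (B.3) proves (B.1).

Now let $\Gamma=\rho_\lambda(\mathcal B)-\rho_\lambda(\mathcal B^0)$. Since $\rho_\lambda$ is a convex function minus a quadratic, $\Gamma=\int_0^1\langle\mathcal Z_t,\mathcal D\rangle\,dt$ for any choice of $\mathcal Z_t\in\partial\rho_\lambda(\mathcal B^0+t\mathcal D)$. Apply the first case at $\mathcal B^0+t\mathcal D$ and divide by $t\in(0,1]$. This gives (3) with $\langle\mathcal Z_t,\mathcal D\rangle$ in place of $\Gamma$. Integrating over $t$ completes the proof. ∎

### B.2 Proof of Theorem 1

Put $\mathcal D=\widehat{\mathcal B}-\mathcal B^0$, $x=\|\mathcal D\|_F$ and $y=\|\mathcal D\|_*$. Take $\Gamma=\langle-L_n'(\widehat{\mathcal B}),\mathcal D\rangle$ in case (a), and $\Gamma=\rho_\lambda(\widehat{\mathcal B})-\rho_\lambda(\mathcal B^0)$ in case (b). In both cases, the curvature assumption and Assumption 3 give

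$$
\tau_1x^2-\tau_2\le-\Gamma-\langle L_n'(\mathcal B^0),\mathcal D\rangle\le-\Gamma+\tfrac14\ell y.
$$

Combining this with (3) yields

$$
(\tau_1-\theta\mu)\,x^2+\big(\theta-\tfrac14\big)\ell y\le c_\theta\,\ell\sqrt r\,x+\tau_2. \tag{B.4}
$$

For $\theta=1/4$, this implies $\kappa x^2\le5\ell\sqrt r\,x+4\tau_2$. If $x>6\ell\sqrt r/\kappa$, the first term on the right is at most $\frac56\kappa x^2$, so $x^2\le24\tau_2/\kappa$. Thus $x\le R$.

For $\theta=1/2$, it gives

$$
\ell y\le6\ell\sqrt r\,x-\kappa x^2+4\tau_2\le\frac{9\ell^2r}{\kappa}+4\tau_2.
$$

This proves (4).

For existence, minimize the continuous function $F$ over the compact ball $\mathscr B$. The minimizer falls under case (b), so its distance from $\mathcal B^0$ is at most $R<\beta$. It is therefore a local minimizer of $F$, and hence stationary. ∎

### B.3 Proof of Corollary 1

(i) Note that $\kappa'\le\kappa$. If $\tau_2\le3\ell^2r/(2\kappa')$, then (4) gives $x\le6\ell\sqrt r/\kappa'$ and $y\le15\ell r/\kappa'$.

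If $\tau_2$ is replaced by $\ell y/4$, then (B.4) with $\theta=1/2$ and $\theta=3/4$ gives, respectively,

$$
\kappa x^2\le6\ell\sqrt r\,x,\qquad
\ell y\le9\ell\sqrt r\,x-\kappa'x^2\le\frac{81\,\ell^2r}{4\kappa'}.
$$

In both situations (1) follows.

(ii) By (i), a minimizer of $F$ over $\mathscr B$ satisfies (1). It is therefore interior, and hence stationary.

(iii) With $\Gamma=\langle-L_n'(\widehat{\mathcal B}),\mathcal D\rangle$, the prediction error is at most $\frac14\ell y-\Gamma$. By (3) with $\theta=1/4$, this is at most $\frac54\ell\sqrt r\,x+\frac14\mu x^2$. Now substitute $x\le6\ell\sqrt r/\kappa'$. ∎
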